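# On the Deployment Complexity of Performative Prediction over Arbitrary Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Once performative effects are strong enough to break retraining ($\rho>1$), finding a performatively stable model is hard in the worst case. We ask which property of the model class determines how hard. We show that on every compact convex domain, the number of deployments needed to find an $\epsilon$-performatively stable point is polynomially related to the covering number of the domain at scale $r=\sqrt{\epsilon/(\alpha(\rho-1))}$, where $\alpha$ is the strong convexity of the loss. This holds up to absolute constants in the scale and factors polynomial in the conditioning and in $\mathrm{diam}/r$. The square root is unexpected, since exhaustive search needs a net of width proportional to $\epsilon$. On the $\ell_1$ ball, for example, exhaustive search takes $d^{O(1/\epsilon^2)}$ deployments and the true complexity is $d^{\Theta(1/\epsilon)}$. The upper bound turns the duality of metric entropy into an adaptive search for fixed points. The same characterization holds for the query complexity of Lipschitz variational inequalities on any convex body.

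## 1 Introduction

A deployed predictor can change the population on which it is later evaluated. Perdomo et al. (2020) model this by letting each parameter vector $x\in\mathcal X$ induce a distribution $\mathcal D(x)$. Retraining is then the map
$$G(x)=\operatorname*{argmin}_{x'\in\mathcal X}\ \mathbb E_{z\sim\mathcal D(x)}[\ell(x';z)],$$
whose fixed points are called *performatively stable*. If the loss is $\alpha$-strongly convex and $\beta$-smooth, and $\mathcal D$ is $L$-sensitive, then $G$ is Lipschitz with constant $\rho=L\beta/\alpha$. Retraining therefore converges when $\rho<1$.

Anagnostides et al. (2026a) showed that the problem becomes hard just above this threshold. On the hypercube it is PPAD-hard, and needs exponentially many queries, already for $\rho=1+O(\epsilon)$. They also proved PPAD-hardness on every well-bounded convex domain, at exponentially small $\epsilon$.

That last result uses only a triangle inside the domain, so it treats all domains alike. A learner, however, chooses the domain, for instance by imposing a ridge, lasso or nuclear-norm constraint, and rarely needs exponentially small error. This suggests the following question.

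> *For a given model class $\mathcal X$, feedback strength $\rho$ and accuracy $\epsilon$, how many models must be deployed to find a stable one? Does a single geometric quantity give the answer for every $\mathcal X$?*

### 1.1 Our results

The quantity is metric entropy. Let $D$ be the diameter of $\mathcal X$. Let $N(s)$ be the least number of Euclidean balls of radius $s$, centered in $\mathcal X$, that cover $\mathcal X$. We use the first-order notion of $\epsilon$-stability of Anagnostides et al. (2026a), recalled in Definition 2.2.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal X\subset\mathbb R^d$ be compact and convex, let $0<\alpha\le\beta$, $\rho>1$ and $\epsilon>0$, and put*
$$r=\sqrt{\frac{\epsilon}{\alpha(\rho-1)}},\qquad \kappa=3+\frac{\alpha+\beta}{\alpha(\rho-1)}.$$
*Suppose $r\le D$.*

1. *A deterministic algorithm finds an $\epsilon$-performatively stable point with at most $C\kappa^2\log\kappa\cdot N(r/C)^{C}$ deployments.*
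2. *Every randomized algorithm that finds one with probability at least $2/3$ needs at least $(r/D)^{4/3}N(Cr)^{1/3}-1$ deployments. This holds even for a quadratic loss and point-mass distributions.*

The dimension enters only through $N$, and $\mathcal X$ need not be symmetric or well bounded. A loss polynomial in $D/r$ in the lower bound is unavoidable, since bisection solves the problem on an interval.

Table 1 lists some consequences. Covering numbers of the ball and the cube become exponential in $d$ as soon as the scale is a small fraction of the diameter, so their complexity rises abruptly. On the $\ell_1$ ball the complexity is instead a polynomial in $d$, whose degree grows linearly with $\rho-1$.

| Domain | Deployments | Range |
|---|---|---|
| Unit $\ell_2$ ball | $\Lambda^{\Theta(d)}$ | |
| $[0,1]^d$ | $(d\Lambda)^{\Theta(d)}$ | |
| Unit $\ell_1$ ball | $d^{\Theta(\Lambda)}$ | $\Lambda\le\sqrt d$ |
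| Unit $\ell_p$ ball, $1<p<2$ | $d^{\Theta(\Lambda^{p/(2-p)})}$ | $\Lambda^{p/(2-p)}\le\sqrt d$ |
| Unit nuclear-norm ball in $\mathbb R^{d\times d}$ | $2^{\Theta(d\Lambda)}$ | $\Lambda\le d$ |
| Ellipsoid with semi-axes $(j^{-b})_{j\le d}$, $b>0$ | $2^{\Theta(\Lambda^{1/(2b)})}$ | $\Lambda^{1/(2b)}\le d$ |

*Table 1. Here $\Lambda=\alpha(\rho-1)/\epsilon$, both $d$ and $\Lambda$ exceed a constant, and the factor $\kappa^2\log\kappa$ is omitted. Constants may depend on $p$ and $b$.*

**Fixed points of retraining.** If the error is measured by $\|x-G(x)\|$, the same quantity appears at a different scale.

**Theorem 1.2.** *Let $1<\rho\le2$ and $r=\epsilon/(\rho-1)\le D$. A point with $\|x-G(x)\|\le\epsilon$ can be found deterministically with $O\big(\frac1{\rho-1}\log\frac2{\rho-1}\big)\cdot N(r/12)$ deployments. Every randomized algorithm with success probability $2/3$ needs at least $(r/D)^{4/3}N(Cr)^{1/3}-1$.*

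**Variational inequalities.** Our proofs also apply to variational inequalities (VIs) with no monotonicity assumption.

**Corollary 1.3.** *Given query access to a $\mu$-Lipschitz map $F:\mathcal X\to\mathbb R^d$, consider finding $x\in\mathcal X$ with $\langle F(x),x-x'\rangle\le\epsilon$ for all $x'\in\mathcal X$. If $r=\sqrt{\epsilon/\mu}\le D$, the deterministic and randomized query complexities lie between $(r/D)^{4/3}N(Cr)^{1/3}-1$ and $N(r/C)^C$.*

These bounds are unconditional. They count queries, and we do not bound the computation between queries on general domains.

### 1.2 Related work

**Fixed points and the domain.** Hirsch et al. (1989) proved exponential query lower bounds for Brouwer fixed points on the cube, and Chen and Deng (2008) gave matching bounds in fixed dimension. Rubinstein (2016) used error-correcting codes to handle Euclidean error, and Attias et al. (2025) proved a $2^{\Omega(d)}$ bound on the Euclidean ball. Our lower bound uses the tube construction of Hirsch et al. and Rubinstein's idea of well-separated labels. What is new is that we find room for this construction in any convex set, assuming only a large covering number.

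Anagnostides et al. (2026b) established PPAD-completeness of VIs over $\ell_p$ balls at inverse-polynomial accuracy, even for affine operators when $p\ne2$ and quadratic ones when $p=2$. Their results concern running time for explicit operators, and ours determine the order of the query exponent for every domain. A qualitative precursor of Theorem 1.2 is due to Lin and Sternfeld (1985): all Lipschitz self-maps of a convex set have approximate fixed points exactly when the set is totally bounded.

**Nets and entropy.** Enumerating a net underlies the approximation schemes for Nash equilibria of Lipton et al. (2003) and Barman (2015), whose exponents scale as $1/\epsilon^2$. Our improvement over enumeration borrows two ideas. One is the use of packings at geometrically spaced radii in the duality theorem of Artstein et al. (2004). The other is the construction of Lipschitz encoders and decoders by Cohen et al. (2022).

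**Performative prediction.** The fixed-point algorithm of Diakonikolas (2025) applies when $\rho\le1+\epsilon/D$, and Theorem 1.2 starts where that regime ends. Farina and Perdomo (2026) find stable *mixtures* of models with $\widetilde O(d\log(1/\epsilon))$ deployments for any $\rho$. We study single models. Jagadeesan et al. (2022) use covering arguments for the different goal of performative optimality.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, and $\Pi_A$ for the projection onto a closed convex set $A$. Both $\Pi_A$ and $\mathrm{id}-\Pi_A$ are 1-Lipschitz. A set is *$s$-separated* if its points are at pairwise distance at least $s$. A maximal $s$-separated subset of a set is an $s$-net of it. An $s$-separated subset of a ball of radius $R$ in $\mathbb R^m$ has at most $(1+2R/s)^m$ points. By convexity, $N(s)\ge D/(2s)$.

**Assumption 2.1.** The loss $\ell(x;z)$ is $\alpha$-strongly convex in $x$. Its gradient $\nabla_x\ell(x;z)$ is $\beta$-Lipschitz in each of $x$ and $z$. The distribution map satisfies $W_1(\mathcal D(x),\mathcal D(x'))\le L\|x-x'\|$.

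Set $F(x)=\mathbb E_{z\sim\mathcal D(x)}[\nabla_x\ell(x;z)]$ and $\mu=\alpha(\rho-1)$.

**Definition 2.2** (Anagnostides et al., 2026a)**.** A point $x\in\mathcal X$ is *$\epsilon$-performatively stable* if $\mathrm{gap}(x):=\max_{x'\in\mathcal X}\langle F(x),x-x'\rangle\le\epsilon$.

An algorithm knows $\mathcal X$, $\ell$ and the parameters. A *deployment* of $x\in\mathcal X$ reveals $\mathcal D(x)$. Our algorithms use only $F(x)$ or $G(x)$.

The gap is tied to the seminorm
$$\|z\|_{\mathcal X}=\max_{v\in S}\langle z,v\rangle,\qquad S=\mathcal X-\mathcal X.$$
Its unit ball is the polar set $S^\circ$, and $\|z\|_{\mathcal X}\le D\|z\|$.

Besides Brouwer's theorem, we use two classical results.

- (Johnson and Lindenstrauss, 1984.) Every $k$-point Euclidean set admits a map $\phi$ into $\mathbb R^m$, with $m=O(\log 2k)$, such that $\frac12\|v-v'\|\le\|\phi(v)-\phi(v')\|\le\|v-v'\|$.
- (Kirszbraun, 1934.) A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

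## 3 Complexity on general convex domains

### 3.1 The upper bound

We first apply the standard proximal regularization (Rockafellar, 1976). For $c\in\mathbb R^d$, let $F_c(x)=F(x)+2\mu(x-c)$, and let $J(c)$ be the exact solution of the VI for $F_c$ on $\mathcal X$.

**Lemma 3.1.** *The map $J:\mathbb R^d\to\mathcal X$ is well defined and 2-Lipschitz. Given $c$ and $\tau>0$, $O(\kappa^2\log(2+D/\tau))$ evaluations of $F$ yield $y\in\mathcal X$ with*
$$\|y-J(c)\|\le\tau,\qquad \mathrm{gap}(y)\le2\mu\|J(c)-c\|_{\mathcal X}+6\mu\kappa^2D\tau .$$

The proof is in Appendix C. Since $\epsilon=\mu r^2$, we need a point with $\|J(c)-c\|_{\mathcal X}\lesssim r^2$. Bounding this seminorm by $D\|\cdot\|$ calls for a net of width about $r^2/D$, which is much finer than Theorem 1.1 allows.

**A warm-up on the $\ell_1$ ball.** Here $\|z\|_{\mathcal X}=2\|z\|_\infty$. Let $P$ be soft thresholding at level $\theta=r^2/20$. By Brouwer's theorem, $P\circ J$ has a fixed point $c^*$ in the ball. It has at most $1/\theta$ nonzero coordinates, and $\|J(c^*)-c^*\|_\infty\le\theta$. Any $c$ within Euclidean distance $\theta$ of $c^*$ has $\|J(c)-c\|_{\mathcal X}\le8\theta$, which suffices by Lemma 3.1. We can therefore enumerate a $\theta$-net of these sparse vectors, of size at most $(3d/\theta)^{1/\theta}$.

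A general domain has no notion of sparsity to exploit. The following theorem is our main technical result.

**Theorem 3.2.** *Suppose $D\ge3$, and let $J:\mathbb R^d\to\mathcal X$ be any 2-Lipschitz map. A deterministic algorithm finds $c$ with $\|J(c)-c\|_{\mathcal X}\le2$ using $N(1/300)^{O(1)}$ evaluations of $J$, each to Euclidean accuracy $D^{-O(1)}$.*

The proof, in Appendix A, has three steps.

1. We generalize soft thresholding. Every short vector is the sum of a part that is negligible in $\|\cdot\|_{\mathcal X}$ and a part that lies in a very small multiple of $S$. The second part has a short description.
2. Applying this at geometrically decreasing scales gives a Lipschitz system of equations in only $O(\log N(1/300))$ unknowns. Its blocks must be solved to very different accuracies.
3. We learn the blocks from coarse to fine. The tolerance in each block lets us perturb its right-hand side, and we choose the perturbation so that few candidates remain at all finer scales.

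*Proof of Theorem 1.1(1).* Replacing $\mathcal X$ by $\mathcal X/s$ and $F$ by $x\mapsto F(sx)/s$ preserves $\mu$ and $\kappa$, and divides gaps by $s^2$. Taking $s=r/3$, we may assume $r=3$, $\epsilon=9\mu$ and $D\ge3$.

Run Theorem 3.2, evaluating $J$ by Lemma 3.1 at a cost of $O(\kappa^2\log D)$ deployments each. Apply Lemma 3.1 to the resulting $c$ with $\tau=1/(6\kappa^2D)$. This takes $O(\kappa^2\log(\kappa D))$ more deployments and gives a gap of at most $5\mu$. Since $N(1/300)\ge150D$, the total is $O(\kappa^2\log\kappa)\cdot N(r/900)^{O(1)}$. ∎

### 3.2 The lower bound

**Theorem 3.3.** *Let $0<s\le D$, and suppose $M=\lfloor (s/D)^{4/3}N(s)^{1/3}/250\rfloor\ge1$. Suppose a randomized algorithm, given any 500-Lipschitz $T:\mathcal X\to\mathcal X$, finds $x$ with $\|T(x)-x\|<s/384000$ with probability at least $2/3$. Then it makes at least $M/7-1/2$ evaluations of $T$ in the worst case.*

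A packing of $\mathcal X$ may have distances at many scales and very sharp angles, so a path through it need not support a map with bounded Lipschitz constant. We show that $\mathcal X$ contains the orthogonal product of a small square and a convex set with $2M$ points in general position. The square lets a hidden path visit those points while turning only through right angles. The details are in Appendix B.

*Proof of the lower bounds in Theorems 1.1 and 1.2.* Take $s=2\cdot10^8r$, with $r$ as in the respective theorem. If $s>D$ or $M=0$, the claimed bound is nonpositive. Otherwise, given $T$ as in Theorem 3.3, set
$$g(x)=x+\frac{\rho-1}{501}\big(T(x)-x\big),\qquad \ell(x;z)=\frac\alpha2\Big\|x-\frac\beta\alpha z\Big\|^2,$$
and let $\mathcal D(x)$ be the point mass at $\frac\alpha\beta g(x)$. The map $g$ is $\rho$-Lipschitz, so Assumption 2.1 holds with $L=\alpha\rho/\beta$. One evaluation of $T$ simulates a deployment.

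We have $F(x)=\frac{\mu}{501}(x-T(x))$. Testing with $x'=T(x)$ gives $\mathrm{gap}(x)\ge\frac\mu{501}\|T(x)-x\|^2$. If $\rho\le2$, then $g(x)\in\mathcal X$, so $G=g$ and $\|x-G(x)\|=\frac{\rho-1}{501}\|T(x)-x\|$.

In either problem, a solution therefore has $\|T(x)-x\|\le501r<s/384000$. Finally, $M/7-1/2\ge(r/D)^{4/3}N(s)^{1/3}-1$. ∎

## 4 Conclusion

Above the contraction threshold, the number of deployments needed for stability is governed by one covering number of the model class. Three questions remain. The first is to close the gap between the constant exponents in Theorem 1.1. The second is to identify the domains on which the running time can match the number of deployments, as it does on the $\ell_1$ ball. The third concerns sensitivity measured in other norms. Our upper bound relies on Euclidean structure, and a recent preprint shows that entropy duality fails for general pairs of convex bodies (OpenAI, 2026), so a different invariant may be needed there.

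## References

- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan (2026a). On the computational complexity of performative prediction. arXiv:2601.20180.
- I. Anagnostides, I. Panageas, J. Yan (2026b). On the role of geometry in solving variational inequalities. arXiv:2611.04151.
- S. Artstein, V. Milman, S. Szarek (2004). Duality of metric entropy. *Annals of Mathematics*.
- I. Attias, Y. Dagan, C. Daskalakis, R. Yao, M. Zampetakis (2025). Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method. arXiv:2501.10884.
- S. Barman (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*.
- X. Chen, X. Deng (2008). Matching algorithmic bounds for finding a Brouwer fixed point. *Journal of the ACM*.
- A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk (2022). Optimal stable nonlinear approximation. *Foundations of Computational Mathematics*.
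- J. Diakonikolas (2025). Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. Preprint.
- G. Farina, J. C. Perdomo (2026). Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.
- A. Hinrichs, J. Prochno, J. Vybíral (2017). Entropy numbers of embeddings of Schatten classes. *Journal of Functional Analysis*.
- M. Hirsch, C. Papadimitriou, S. Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.
- M. Jagadeesan, T. Zrnic, C. Mendler-Dünner (2022). Regret minimization with performative feedback. *ICML*.
- W. Johnson, J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*.
- M. Kirszbraun (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*.
- A. Kolmogorov, V. Tikhomirov (1959). $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*.
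- P.-K. Lin, Y. Sternfeld (1985). Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*.
- R. Lipton, E. Markakis, A. Mehta (2003). Playing large games using simple strategies. *EC*.
- OpenAI (2026). Counterexamples to the duality conjecture for metric entropy. Preprint, github.com/openai/math.
- J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt (2020). Performative prediction. *ICML*.
- R. T. Rockafellar (1976). Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*.
- A. Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- C. Schütt (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *Journal of Approximation Theory*.

## A Multiscale search for fixed points

This appendix proves Theorem 3.2. Put
$$N_*=N(1/300),\qquad n=\lceil\log_{16}D\rceil,\qquad \eta_k=16^{-k}/128 .$$
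Since $N_*\ge150D$, we have $n+1=O(\log N_*)$. Define the compact convex sets
$$A_0=\mathcal X,\qquad A_k=128^{-k}S\cap16^{-k}B\quad(1\le k\le n).$$
Let $\mathcal N_k$ be a maximal $\eta_k$-separated subset of $A_k$, and let $N_k=|\mathcal N_k|$.

### A.1 Thresholding and encoding

For $k\ge1$, let $P_k=\mathrm{id}-\Pi_{2^{-k}S^\circ}$. On the $\ell_1$ ball this is soft thresholding.

**Lemma A.1.** *The map $P_k$ is 1-Lipschitz, and $\|z-P_k(z)\|_{\mathcal X}\le2^{-k}$ for every $z$. If $\|z\|\le16^{-k}$, then $P_k(z)\in A_k$.*

*Proof.* The first two claims follow from the definition. For the third, let $p=P_k(z)$ and $q=z-p$. Since $P_k(0)=0$, we have $\|p\|\le16^{-k}$. For every $v\in S^\circ$, optimality of the projection $q$ gives
$$\langle p,2^{-k}v\rangle\le\langle p,q\rangle\le\tfrac14\|p+q\|^2\le256^{-k}.$$
Hence $128^kp\in S^{\circ\circ}=S$. ∎

The next lemma shows that the total entropy of all the sets $A_k$ is at most a constant times that of $\mathcal X$.

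**Lemma A.2.** $\prod_{k=0}^nN_k\le N_*^{11}$.

*Proof.* A ball of radius $1/300$ contains at most one point of $\mathcal N_0$, so $N_0\le N_*$.

Let $I\subseteq\{1,\dots,n\}$ be a residue class modulo 5. To each tuple $(v_k)\in\prod_{k\in I}\mathcal N_k$ assign the point $\sum_{k\in I}64^kv_k$. This point lies in $S$, because $64^kv_k\in2^{-k}S$ and $S$ is convex and contains $0$. Also $\|64^kv_k\|\le4^k$. If two tuples differ and $k$ is the largest index at which they do, their points are at distance at least
$$\frac{4^k}{128}-\sum_{j\in I,\,j<k}2\cdot4^j\ \ge\ 4^k\Big(\frac1{128}-\frac2{1023}\Big)\ \ge\ \frac1{64}.$$
The set $S$ is covered by $N_*^2$ balls of radius $1/150$, and each contains at most one of these points. So $\prod_{k\in I}N_k\le N_*^2$. Multiplying over the five classes proves the claim. ∎

We now build encoders and decoders as in Cohen et al. (2022). Apply the Johnson–Lindenstrauss lemma to $\mathcal N_k$. Extend the embedding and its inverse by Kirszbraun's theorem, and compose the latter with $\Pi_{A_k}$. This gives a 1-Lipschitz $\Phi_k:\mathbb R^d\to\mathbb R^{m_k}$ and a 2-Lipschitz $\Psi_k:\mathbb R^{m_k}\to A_k$ such that $\Psi_k\circ\Phi_k$ is the identity on $\mathcal N_k$. Here $m_k=O(\log2N_k)$, so Lemma A.2 gives
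$$m:=\sum_{k=0}^nm_k=O(\log N_*).$$
For $a\in A_k$, comparison with a nearest point of $\mathcal N_k$ shows that
$$\|w-\Phi_k(a)\|\le2\eta_k\quad\Longrightarrow\quad\|\Psi_k(w)-a\|\le2\cdot3\eta_k+\eta_k=7\eta_k. \tag{1}$$

### A.2 A low-dimensional system

Equip $\mathcal W=\prod_{k=0}^n\mathbb R^{m_k}$ with the norm $\|w\|_{\mathcal W}=\max_k2^{-k}\|w_k\|$. For $w\in\mathcal W$, define
$$x_k=\sum_{j=0}^{\min\{k,n\}}\Psi_j(w_j),\qquad y_k=J(x_k)\qquad(1\le k\le n+2).$$
Starting from $a_0=y_1$, define recursively
$$z_{k+1}=a_k-\Psi_k(w_k)+y_{k+2}-y_{k+1}\quad(0\le k\le n),\qquad a_k=\Pi_{A_k}(P_k(z_k))\quad(1\le k\le n). \tag{2}$$
Finally, let $H_k(w)=\Phi_k(a_k)$. Note that $a_k\in A_k$ for every $k$ and every $w$.

The vector $z_{k+1}$ is the error left by stage $k$ plus the next increment of $J$. Feeding in $J$ one increment at a time makes $H_k$ depend only on $w_0,\dots,w_{k+1}$. This keeps the Lipschitz bound below independent of $n$.

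**Lemma A.3.**

1. *For all $w,w'$ and $k$, $\|H_k(w)-H_k(w')\|\le50\cdot2^k\|w-w'\|_{\mathcal W}$.*
2. *If $\|w_k-H_k(w)\|\le2\eta_k$ for all $k$, then $\|J(x_n)-x_n\|_{\mathcal X}\le2$.*
3. *The value $H_k(w)$ can be computed to accuracy $\eta_k/8$ from $n$ evaluations of $J$ to accuracy $D^{-O(1)}$.*

*Proof.* (1) Let $t=\|w-w'\|_{\mathcal W}$, and let $\Delta$ denote the change in a quantity between $w$ and $w'$. Then
$$\|\Delta\Psi_j(w_j)\|\le2^{j+1}t,\qquad\|\Delta x_k\|\le2^{k+2}t,\qquad\|\Delta y_k\|\le2^{k+3}t.$$
So $\|\Delta a_0\|\le16t$, and by (2),
$$\|\Delta a_{k+1}\|\le\|\Delta a_k\|+(2+32+16)2^kt.$$
Induction gives $\|\Delta a_k\|\le50\cdot2^kt$, and $\Phi_k$ is 1-Lipschitz.

(2) The difference $x_{k+2}-x_{k+1}$ is zero or lies in $A_{k+2}$. Hence $\|y_{k+2}-y_{k+1}\|\le2\cdot16^{-k-2}=\eta_k$. Together with (1), this gives
$$\|z_{k+1}\|\le8\eta_k=16^{-k-1}\qquad(0\le k\le n).$$
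By Lemma A.1, the projections $\Pi_{A_k}$ in (2) are inactive, and $\|z_k-a_k\|_{\mathcal X}\le2^{-k}$. Summing (2) over $k$, and using $a_0=y_1$ and $y_{n+2}=J(x_n)$, gives
$$J(x_n)-x_n=\sum_{k=1}^n(z_k-a_k)+z_{n+1}.$$
The seminorm of the right side is at most $1+D\cdot16^{-n-1}\le2$.

(3) The points $x_k$ are known exactly from $w$. If $y_1,\dots,y_n$ are known to accuracy $\tau$, then (2) determines $a_k$ to accuracy $(2k+1)\tau$. Take $\tau=\eta_n/(16n+8)$. ∎

### A.3 Solving the system

A uniform grid at the finest tolerance would have $D^{\Theta(m)}$ points, which is too many. We search adaptively instead.

**Lemma A.4.** *A deterministic algorithm finds $w$ with $\|w_k-H_k(w)\|\le2\eta_k$ for all $k$. It makes at most $(n+1)^2\,820^m\prod_kN_k$ evaluations, each of some $H_k$ to accuracy $\eta_k/8$.*

*Proof.* **Nets.** Let $C_j=\Phi_j(A_j)$, which contains the range of $H_j$. The set $C_j+\eta_jB$ is covered by $N_j$ balls of radius $2\eta_j$. Put $W=\prod_j(C_j+\eta_jB)$. For $0\le i,j\le n$, set
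$$t_i=\frac{2^{-i}\eta_i}{200},\qquad s_{ji}=\frac{2^jt_i}{\eta_j}=\frac{32^{j-i}}{200},\qquad p_{ji}=\min\{1,51s_{ji}\}^{m_j}.$$
Taking a product of Euclidean nets gives a set $W_i\subset\mathcal W$ such that every point of $W$ is within $\|\cdot\|_{\mathcal W}$-distance $t_i$ of $W_i$, and
$$|W_i|\le\prod_jN_j(1+4/s_{ji})^{m_j}.$$
Since $(1+4/s)\min\{1,51s\}\le205$ for all $s>0$,
$$|W_i|\prod_jp_{ji}\le205^m\prod_jN_j. \tag{3}$$

**The algorithm.** Start with $W_i^0=W_i$ for every $i$. In round $k=0,\dots,n$:

1. Estimate $H_k$ to accuracy $\eta_k/8$ at every point of $W_k^k$.
2. Choose a $(50\cdot2^k)$-Lipschitz map $\widehat H_k:\mathcal W\to C_k$ that is within $\eta_k/8$ of all these estimates. One exists, because $H_k$ qualifies.
3. Choose $u_k\in\eta_kB$ as described below, and set, for every $i$,
$$W_i^{k+1}=\{w\in W_i^k:\ \|w_k-\widehat H_k(w)-u_k\|\le51\cdot2^kt_i\}.$$

After the last round, output a point $w$ with $w_k=\widehat H_k(w)+u_k$ for all $k$. The right side is a known continuous map with values in the bounded set $W$. By Brouwer's theorem such a point exists, and it lies in $W$. Finding it needs no further queries.

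**The choice of $u_k$.** Consider the potential
$$Z_k=\sum_{i=0}^n|W_i^k|\prod_{j\ge k}p_{ji}.$$
The map $\widehat H_k$ is fixed before $u_k$ is chosen. A point $w\in W_i^k$ survives only if $u_k$ lies in a given ball of radius $51\cdot2^kt_i$. If $u_k$ is uniform in $\eta_kB$, this has probability at most $p_{ki}$, by comparing volumes. So the average of $Z_{k+1}$ is at most $Z_k$. The algorithm chooses any $u_k$ with $Z_{k+1}\le Z_k$.

**The number of queries.** For $j\ge k$ we have $51s_{jk}\ge1/4$, so $\prod_{j\ge k}p_{jk}\ge4^{-m}$. By (3), round $k$ makes
$$|W_k^k|\le4^mZ_k\le4^mZ_0\le(n+1)\,820^m\prod_jN_j$$
evaluations.

**Correctness.** Let $w$ be the output and fix $k$. Choose $w'\in W_k$ with $\|w-w'\|_{\mathcal W}\le t_k$. For each $j<k$, the equation $w_j=\widehat H_j(w)+u_j$ gives
$$\|w'_j-\widehat H_j(w')-u_j\|\le2^jt_k+50\cdot2^jt_k.$$
Thus $w'\in W_k^k$, so $w'$ was queried in round $k$ and $\|H_k(w')-\widehat H_k(w')\|\le\eta_k/4$. Both maps are $(50\cdot2^k)$-Lipschitz, so
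$$\|H_k(w)-\widehat H_k(w)\|\le100\cdot2^kt_k+\eta_k/4<\eta_k.$$
Since $\|w_k-\widehat H_k(w)\|=\|u_k\|\le\eta_k$, the claim follows. ∎

*Proof of Theorem 3.2.* Run Lemma A.4, implementing its evaluations by Lemma A.3(3), and return $c=x_n$. Lemma A.3(2) gives correctness. By Lemma A.2 and the bounds $m,n=O(\log N_*)$, the number of evaluations of $J$ is $N_*^{O(1)}$. ∎

## B Hard instances on general convex sets

This appendix proves Theorem 3.3. Let $s$ and $M$ be as in its statement.

### B.1 A product inside the domain

**Lemma B.1.** *The set $\mathcal X$ contains an isometric copy of $[0,s/48]^2\times Y$, where $Y$ is compact and convex and contains $2M$ points, called labels, with the following property. Any two segments with labels as endpoints, possibly degenerate and with no endpoint in common, are at distance at least $s/24$.*

*Proof.* We use the following count twice. If a $\sigma$-separated set has diameter at most $R$, then at most $(1+4R/\sigma)^j$ of its points lie within $\sigma/4$ of a given affine subspace of dimension at most $j$. Indeed, their projections onto that subspace are $\sigma/2$-separated.

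Let $K=D/s\ge1$, and let $U$ be a maximal $s$-separated subset of $\mathcal X$. Then $|U|\ge N(s)\ge(250M)^3K^4$.

*A disc.* Take two points of $U$ at maximum distance. Since $|U|>5K$, some third point of $U$ is farther than $s/4$ from the line through them. The inradius of a triangle is at least a third of its height over the longest side. So $\mathcal X$ contains a disc of radius $s/12$. Let $c$ be its center and $E$ the two-dimensional linear subspace parallel to it.

*A product.* The projection of $U$ onto $E$ is covered by at most $(49K)^2$ discs of radius $s/24$. Let $e_0$ be the center of one that receives the most points of $U$, and let $U'$ be the set of those points. Write each $v\in U'$ as $e_0+e_v+v^\perp$, where $e_v\in E$, $\|e_v\|\le s/24$ and $v^\perp\perp E$. For $e\in E$ with $\|e\|\le s/48$, convexity gives
$$\tfrac12(c+e_0)+e+\tfrac12v^\perp=\tfrac12(c+2e-e_v)+\tfrac12v\in\mathcal X.$$
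Let $U''=\{v^\perp/2:v\in U'\}$ and $Y=\mathrm{conv}(U'')$. Then $\mathcal X$ contains a translate of the orthogonal product of $Y$ with a disc of radius $s/48$, and hence with a square of side $s/48$. The set $U''$ is $s/3$-separated, has diameter at most $D/2$, and has at least $|U|/(49K)^2$ points.

*Labels.* Draw $4M$ independent uniform points from $U''$. Call a draw bad if it lies within $s/12$ of the affine hull of three other draws. By the count above, a given draw is bad with probability at most
$$\frac{(4M)^3(7K)^2}{|U''|}\le\frac{4^3\cdot7^2\cdot49^2}{250^3}<\frac12.$$
So some outcome has $2M$ draws that are not bad. These are the labels.

A point on a segment between labels can be written as $\lambda p+(1-\lambda)q$ with $\lambda\ge1/2$, taking $\lambda=1$ if the segment is degenerate. Let $y$ lie on a second segment with different endpoints. The distance between the two points is
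$$\lambda\Big\|p-\frac{y-(1-\lambda)q}{\lambda}\Big\|.$$
The fraction lies in the affine hull of at most three labels other than $p$, so the distance is at least $s/24$. ∎

### B.2 The hidden path and its map

Take $s/480$ as the unit of length. The product becomes $\mathcal P=[0,10]^2\times Y$, and the separation in Lemma B.1 becomes 20. Name the labels $p_i,q_i$ for nodes $i\in[M]$.

Fix an ordering of $[M]$ that begins with 1. We define a polygonal curve $\Gamma\subset\mathcal P$. It starts at $o=(10,0,p_1)$ and goes to $(0,0,p_1)$. For each node $i$ in order, with successor $j$, it follows
$$(0,0,p_i)\to(0,0,q_i)\to(0,10,q_i)\to(0,10,p_j)\to(0,0,p_j).$$
For the last node $i$, it stops at $(0,10,q_i)$.

Consecutive segments are orthogonal. Nonconsecutive segments are at distance at least 10, because either they share no label or their second coordinates are 0 and 10.

Let $\gamma:[0,b]\to\Gamma$ be the arclength parametrization, extended to $\mathbb R$ by constants. For $\tau,\tau'\in[0,b]$, it follows that
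$$\|\gamma(\tau)-\gamma(\tau')\|<10\quad\Longrightarrow\quad\|\gamma(\tau)-\gamma(\tau')\|\ge|\tau-\tau'|/\sqrt2. \tag{4}$$

**A coordinate along the curve.** Let $\delta(x)=\mathrm{dist}(x,\Gamma)$ and $a=1/100$. When $\delta(x)\le a$, define
$$t(x)=\min\{\tau+2\|x-\gamma(\tau)\|:\ \tau\in[0,b],\ \|x-\gamma(\tau)\|\le1\}.$$
Write $\delta=\delta(x)$, and let $\gamma(\tau_0)$ be a nearest point of $\Gamma$ to $x$. The objective equals $\tau_0+2\delta$ at $\tau_0$. By (4), it is at least $\tau_0+(\sqrt2-1)|\tau-\tau_0|-2\delta$ at every feasible $\tau$. Therefore
$$|t(x)-\tau_0|\le2\delta. \tag{5}$$
Moreover, every minimizer has $|\tau-\tau_0|\le10\delta$, and so $\|x-\gamma(\tau)\|\le0.11$. It remains feasible when $x$ moves by at most $1/2$. Hence $|t(x)-t(x')|\le2\|x-x'\|$ whenever both sides are defined and $\|x-x'\|\le1/2$.

**The map.** Write $x=(h,v)$, where the first coordinate $h$ is called the height, and write $o=(10,v_0)$. Define
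$$T_0(h,v)=\big(\min\{h+1,10\},\ v-\Pi_B(v-v_0)\big).$$
This is a 1-Lipschitz self-map of $\mathcal P$. It moves points by at most $\sqrt2$ and does not depend on the ordering. With $\lambda=2\delta/a-1$, set
$$T(x)=\begin{cases}\gamma\big(t(x)+1-4\delta/a\big),&\delta\le a/2,\\[2pt](1-\lambda)\,\gamma(t(x)-1)+\lambda\,T_0(x),&a/2\le\delta\le a,\\[2pt]T_0(x),&\delta\ge a.\end{cases}$$

**Lemma B.2.** *The map $T$ is a 500-Lipschitz self-map of $\mathcal P$. If $\|T(x)-x\|<1/800$, then $\|x-\gamma(b)\|\le2$.*

*Proof.* The formulas agree on their common boundaries, and their values lie in $\mathcal P$ by convexity. On the three closed regions, the local Lipschitz constants are at most $402$, $2+200(\sqrt2+1.03)<500$, and $1$. The middle bound uses $\|x-\gamma(t(x)-1)\|\le1+3a$, which follows from (5).

Every point sufficiently near $x$ shares one of these regions with $x$. So the pointwise Lipschitz constant is at most 500 everywhere. Since $\mathcal P$ is convex, $T$ is 500-Lipschitz.

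We bound the displacement in four cases.

*Case $\delta\ge a$.* Since $o\in\Gamma$, we have $\|T_0(x)-x\|\ge\min\{1,\|x-o\|\}\ge a$.

*Case $a/8\le\delta\le a/2$.* Here $T(x)\in\Gamma$, so the displacement is at least $a/8=1/800$.

*Case $\delta\le a/8$.* If $\tau_0>b-1$, then $\|x-\gamma(b)\|\le2$. Otherwise, (5) gives $T(x)=\gamma(\tau)$ for some $\tau\in[0,b]$ with $0.49\le\tau-\tau_0\le1.01$. By (4), the displacement exceeds $0.3$.

*Case $a/2\le\delta\le a$.* Let $y=\gamma(t(x)-1)$. If $\tau_0\le1/2$, then $y=o$ and $\|x-o\|<1$. So $T(x)=T_0(x)=o$, and the displacement is at least $a/2$.

If $\tau_0>1/2$, then $y=\gamma(\tau)$ for some $\tau\in[0,b]$ with $1/2\le\tau_0-\tau\le1.02$. By (4), $\|y-x\|\ge0.34$. For $\lambda\le0.1$, the displacement is therefore at least $0.9\cdot0.34-0.1\sqrt2>0.1$.

For $\lambda\ge0.1$ we compare heights. Height is nonincreasing along $\Gamma$, so the height of $y-x$ is at least $-a$. The height of $x$ is at most $9.51$, so that of $T_0(x)-x$ is at least $0.49$. Hence the height of $T(x)-x$ is at least $0.049-0.01>1/800$. ∎

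### B.3 The query bound

A *node query* reveals the predecessor and successor of a node in the ordering, or reports that one of them does not exist.

**Lemma B.3.** *For every $x\in\mathcal P$, two node queries suffice to compute $T(x)$.*

*Proof.* Consider the oriented segments of $\Gamma$ that meet the ball $x+2B$. There are at most two, and if there are two they are consecutive. They determine whether $\delta(x)\ge a$, in which case $T(x)=T_0(x)$. Otherwise, the definition of $T(x)$ uses only the arc $\gamma([\tau_0-1.5,\tau_0+1.5])$, which lies in the ball. The definition is unchanged by a shift of the parameter. So these segments determine $T(x)$.

If no segment of any ordering meets the ball, no query is needed. Otherwise fix one that does. Every segment of the true curve that meets the ball is within distance 4 of the fixed segment, so it shares a label with it. The labels of the fixed segment belong to at most two nodes. Querying those nodes reveals every segment of $\Gamma$ that uses these labels. ∎

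*Proof of Theorem 3.3.* Extend $T$ to $\mathcal X$ by $x\mapsto T(\Pi_{\mathcal P}x)$, which is still 500-Lipschitz. Since $\Pi_{\mathcal P}$ is 1-Lipschitz and fixes the values of $T$, the displacement at $x$ is at least that at $\Pi_{\mathcal P}x$. The threshold $s/384000$ equals $1/800$ in our units. The possible endpoints of $\Gamma$ are at least 20 apart, so by Lemma B.2 a solution identifies the last node.

By Lemma B.3, an algorithm making $Q$ evaluations yields one that queries the last node within $q=2Q+1$ node queries, with probability at least $2/3$. We claim that $q\ge2M/7$. We may assume $q<M/2$.

Choose the ordering uniformly among those that begin with 1. Until the last node is queried, the revealed edges split the nodes into at least $M-2q+2$ paths. Given the answers so far, all arrangements of these paths that begin with the one containing node 1 are equally likely. The next query therefore hits the last node with probability at most $1/(M-2q)$.

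Thus $2/3\le q/(M-2q)$, which proves the claim. It follows that $Q\ge M/7-1/2$. ∎

## C Further omitted proofs

*Proof of Lemma 3.1.* Write
$$F(x)-F(x')=\mathbb E_{\mathcal D(x)}[\nabla\ell(x;z)-\nabla\ell(x';z)]+\big(\mathbb E_{\mathcal D(x)}-\mathbb E_{\mathcal D(x')}\big)[\nabla\ell(x';z)].$$
The second term has norm at most $\beta L\|x-x'\|=\alpha\rho\|x-x'\|$. Hence $F$ is $(\beta+\alpha\rho)$-Lipschitz, and
$$\langle F(x)-F(x'),x-x'\rangle\ge-\mu\|x-x'\|^2.$$
So $F_c$ is $\mu$-strongly monotone and $\kappa\mu$-Lipschitz. The rest of the proof uses only these two facts.

The map $R(y)=\Pi_{\mathcal X}\big(y-F_c(y)/(\mu\kappa^2)\big)$ is a contraction with factor $\sqrt{1-\kappa^{-2}}$, and its unique fixed point is $J(c)$. Adding the variational inequalities for $J(c)$ and $J(c')$ gives
$$\mu\|J(c)-J(c')\|^2\le2\mu\langle c-c',J(c)-J(c')\rangle,$$
so $J$ is 2-Lipschitz.

After $O(\kappa^2\log(2+D/\tau))$ iterations of $R$, we obtain $y'$ within $\tau$ of $J(c)$. Let $y=R(y')$, so that $\|y-J(c)\|\le\tau$ and $\|y-y'\|\le2\tau$. For every $x\in\mathcal X$, optimality of the projection gives $\langle F_c(y'),y-x\rangle\le2\mu\kappa^2D\tau$. Therefore
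$$\langle F(y),y-x\rangle=\langle F_c(y),y-x\rangle+2\mu\langle y-c,x-y\rangle\le2\mu(\kappa^2+\kappa+1)D\tau+2\mu\|J(c)-c\|_{\mathcal X}.\qquad∎$$

*Proof of the upper bound in Theorem 1.2.* Let $\sigma=\rho-1$. The map $G$ is $(1+\sigma)$-Lipschitz (Perdomo et al., 2020), so it has a fixed point $x^*$. For $c\in\mathcal X$, the self-map
$$y\mapsto\frac{G(y)+2\sigma c}{1+2\sigma}$$
of $\mathcal X$ is a contraction with factor at most $1-\sigma/3$. Its fixed point $y_c$ satisfies
$$(1+2\sigma)\|y_c-x^*\|\le(1+\sigma)\|y_c-x^*\|+2\sigma\|c-x^*\|,$$
so $\|y_c-x^*\|\le2\|c-x^*\|$.

Some point $c$ of a minimum $r/12$-net of $\mathcal X$ is within $r/12$ of $x^*$. For this point, $\|y_c-c\|\le r/4$ and
$$\|y_c-G(y_c)\|=2\sigma\|y_c-c\|\le\epsilon/2.$$
Starting from $c$, $O(\sigma^{-1}\log(2/\sigma))$ iterations reach a point within $\epsilon/6$ of $y_c$. Its residual is at most $\epsilon$, because $\mathrm{id}-G$ is 3-Lipschitz. The algorithm runs this many iterations from every net point and returns the result with the smallest residual. ∎

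*Proof of Corollary 1.3.* If $F$ is $\mu$-Lipschitz, then $F_c$ is $\mu$-strongly monotone and $3\mu$-Lipschitz. So the proof of Theorem 1.1(1) applies with $\kappa=3$. Conversely, the operators $\frac\mu{501}(\mathrm{id}-T)$ in Section 3.2 are $\mu$-Lipschitz. ∎

*Derivation of Table 1.* We use the following known estimates, each valid when $s$ is below a sufficiently small constant.

- By volume comparison, $\log N(s)=\Theta(d\log(1/s))$ for the Euclidean ball and $\log N(s)=\Theta(d\log(\sqrt d/s))$ for the cube.
- For the $\ell_p$ ball with $1\le p<2$, $\log N(s)=\Theta(k\log(2d/k))$ when $k=s^{-2p/(2-p)}\le d$ (Schütt, 1984).
- For the nuclear-norm ball, $\log N(s)=O(d/s^2)$, with a matching lower bound when $s^{-2}\le d$ (Hinrichs et al., 2017).
- For the ellipsoid, $\log N(s)=O(s^{-1/b})$, with a matching lower bound when $s^{-1/b}\le d$ (Kolmogorov and Tikhomirov, 1959).

Apply these at $s=r/C$ and $s=Cr$, where $r=\Lambda^{-1/2}$. In each row, once $d$ and $\Lambda$ exceed a constant, the loss $\frac43\log(D/r)$ in Theorem 1.1(2) is at most half of $\frac13\log N(Cr)$. The two bounds then have exponents of the same order. ∎
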